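\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\varepsilon}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\numberwithin{equation}{section}

\begin{document}
\title{Cooling Down a Ring of L\'evy Flights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A L\'evy particle of stability index $\alpha\in(0,2)$, cooled as $t^{-\theta}$ in a multi-well potential $U$ on the line, does not converge to the global minimum for any $\theta$. We tie $N$ such particles, driven by independent noises, into a ring by harmonic springs. The potential is assumed to have non-degenerate extrema, distinct values at its minima, a superlinear force, and $U''$ bounded below.
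Suppose that $x/U'(x)$ is integrable at $\pm\infty$, that the springs are stiff enough, and that $N$ is large enough for this stiffness. Then the whole ring converges in probability to the global minimum for all $\theta\leq 1/(\alpha\hat k)$. The integer $\hat k$ counts big jumps and is bounded in $N$. For generic potentials the threshold is exact.
If $x/U'(x)$ is integrable at neither end, convergence fails for every stiffness, every $N$ and every $\theta$. Thus the critical growth of the potential is cubic.
\end{abstract}

\section{Introduction}

This paper asks whether several L\'evy particles joined by springs can sense the depth of a potential well, which one such particle cannot do.

The background is the search for the global minimum of a multi-well potential $U$ by simulated annealing. In the Gaussian version one runs the diffusion
\[
d\hat Z(t)=-U'(\hat Z(t))\,dt+\hat\sigma(t)\,dW(t).
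\]
It finds the global minimum if $\hat\sigma^2(t)$ decreases as a sufficiently large multiple of $1/\ln t$. The critical multiple is determined by the greatest depth of a false well, see \cite{CHS87,HKS89} and, for finite state spaces, \cite{Haj88}. Szu and Hartley \cite{SH87} proposed to speed up the search by Cauchy jumps and the schedule $1/t$.

Pavlyukevich \cite{Pav07a,Pav08} replaced $W$ by a symmetric $\alpha$-stable process and took the temperature $t^{-\theta}$. For $\theta>1/\alpha$ the particle is trapped in a random well. For $\theta<1/\alpha$ its law converges, but the limit charges every local minimum and depends only on the positions of the extrema of $U$. The reason is that a transition is made by one big jump \cite{IP08}, and a jump does not feel the height of the barrier it crosses. The paper \cite{Pav07a} closes by asking whether L\'evy flights can detect the global minimum.

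The answers known to us change the noise or the force. In \cite{Pav07b} the stability index becomes a function of $U(x)$, and $\theta$ is tuned to a level between the two lowest minima. In \cite{Sim17} the force is replaced by a non-local one which preserves the Gibbs measure. Truncating the jumps makes transitions require several jumps, but it selects the widest wells and not the deepest ones \cite{WOR21,WR25}.

We keep the additive stable noise, the force $-U'$ and the polynomial schedule, and we link a fixed finite number of particles into a ring. A bounded number of jumps can place a short arc of the ring in a deeper well, and this arc pulls the other particles after it. A move to a shallower well needs energy proportional to the length of the ring. The outcome therefore depends on whether a single jump, which can be arbitrarily large, can pass an arbitrarily large amount of energy to the ring. We show that it cannot if $\int^{\pm\infty}x\,dx/U'(x)$ converges. If the integral diverges, one jump can carry away a ring of any length. We also determine the critical cooling rate.

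Several ingredients have a history. The invasion of a shallow well by a deeper one is classical for reaction--diffusion equations \cite{FM77}, and so is its failure on weakly coupled lattices \cite{Kee87}. Our Lemma~\ref{l:pin} is a lattice version of the instability of non-constant equilibria \cite{CH78,Mat79}, and Lemma~\ref{l:dich} follows the ideas of monotone dynamics \cite{Smi95}. The splitting of the noise into big and small jumps comes from \cite{IP08,Pav07a}, and measuring a well by a number of jumps comes from \cite{WOR21}.

Coupled gradient flows were proposed as an optimisation heuristic in \cite{SVM01}. Rings of bistable particles with Gaussian noise were analysed in \cite{BFG07}. For L\'evy noise, exits of reaction--diffusion equations by a single jump are treated in \cite{DHI13}, and fronts in bistable chains are simulated in \cite{Sem25}. To our knowledge, the selection of the global minimum by a L\'evy ring, the integral test and the cooling thresholds are new.

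\section{Object of study and results}

\subsection{External potential}\label{s:pot}

Throughout the paper $U\in C^2(\R)$ satisfies three conditions.
\begin{itemize}
\item[(U1)] Its critical points are $n\geq2$ minima $m_i$ and $n-1$ maxima $s_i$, all non-degenerate, with
\[
-\infty=s_0<m_1<s_1<\dots<s_{n-1}<m_n<s_n=+\infty.
\]
For some $c_0>0$ and all large $|x|$ we have $|U'(x)|\geq|x|^{1+c_0}$.
\item[(U2)] $U''\geq-\Lambda$ for some $\Lambda>0$.
\item[(U3)] The values $U(m_1),\dots,U(m_n)$ are distinct.
\end{itemize}
Condition (U1) is the assumption of \cite{Pav07a}. The index of the global minimum is denoted by $*$. We call the right wall of $U$ \emph{steep} if
\begin{equation}\label{eq:steep}
\int_{m_n+1}^{\infty}\frac{|x|}{|U'(x)|}\,dx<\infty,
\end{equation}
and \emph{soft} otherwise. The left wall is classified in the same way. If $|U'(x)|\asymp|x|^p$ at infinity, the walls are steep for $p>2$ and soft for $1<p\leq2$. In particular, polynomial potentials have steep walls.

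We shall compare $U$ with the tilted potentials $U_h(x)=U(x)-hx$. Put $I=[m_1-1,m_n+1]$. Fix $h_0\in(0,1)$ and $\gamma>0$ so small that the following holds for $|h|\leq h_0$. The potential $U_h$ satisfies (U1). Its extrema $m_i(h)$, $s_i(h)$ stay in fixed disjoint intervals around $m_i$, $s_i$, contained in $I$. The values $U_h(m_i(h))$ are ordered as for $h=0$ and are at least $\gamma$ apart. Note that $m_i(h)$ strictly increases in $h$, while $s_i(h)$ decreases. We omit $h$ from the notation when $h=0$.

\subsection{A ring of L\'evy flights}

Let $N\geq3$ and $\kappa>0$. Indices $j$ are taken modulo $N$, and $(\Delta z)_j=z_{j+1}-2z_j+z_{j-1}$. Let $L_1,\dots,L_N$ be independent symmetric stable processes with L\'evy measure $|y|^{-1-\alpha}dy$, $\alpha\in(0,2)$. The annealed ring is the solution of
\begin{equation}\label{eq:Z}
Z_j(t)=z_j+\int_s^t\big(\kappa(\Delta Z(u))_j-U'(Z_j(u))\big)\,du+\int_s^t\sigma(u)\,dL_j(u),
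\end{equation}
where $\sigma(u)=(\lambda+u)^{-\theta}$ and $\lambda,\theta>0$. The noise is additive, so the equation is solved path by path, and the inward force excludes explosion. We write $\PP_{s,z}$ for the law of $Z$.

Inequalities between vectors, strict or not, hold in every coordinate. A number added to or compared with a vector stands for a constant vector. We put $\|z\|=\max_j|z_j|$ and $\m_i(h)=(m_i(h),\dots,m_i(h))$.

\subsection{Depth of a well measured in kicks}

Let $\Phi^h_t$ be the flow of the equation
\begin{equation}\label{eq:flow}
\dot z=\kappa\Delta z-U'(z)+h=-\nabla H_h(z),\qquad
H_h(z)=\sum_jU_h(z_j)+\frac\kappa2\sum_j(z_{j+1}-z_j)^2,
\end{equation}
where $U'$ acts coordinatewise. Let $D_i(h)$ be the domain of attraction of $\m_i(h)$.

A \emph{kick} adds a real number to one coordinate. A \emph{control $\K$ with $k$ kicks} consists of a duration $T\geq0$ and at most $k$ kicks with prescribed sites, sizes and times in $[0,T]$. Kicks may be simultaneous. We write $\K^h(z)$ for the position at time $T$ of the path which starts at $z$, receives these kicks, and follows \eqref{eq:flow} between them. Define
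\begin{align*}
k_i^+(h)&=\min\{k:\ \K^h(\m_i(h))>s_i(h)\text{ for some control with $k$ kicks}\},\\
k_i^-(h)&=\min\{k:\ \K^h(\m_i(h))<s_{i-1}(h)\text{ for some control with $k$ kicks}\},
\end{align*}
with $k_n^+=k_1^-=\infty$, and put
\[
k_i(h)=\min\{k_i^+(h),k_i^-(h)\}\in\{1,\dots,N\},\qquad \hat k=\max_{i\neq*}k_i.
\]
Thus $k_i$ is the number of kicks needed to take the whole ring over one of the barriers of the $i$-th well. It depends on $U$, $\kappa$ and $N$, but not on the noise.

We call $U$ \emph{regular}, for given $\kappa$ and $N$, if every $k_i(h)$ is constant near $h=0$. This property is generic. Indeed, $k_i^+(h)$ is non-increasing and $k_i^-(h)$ is non-decreasing by the comparison principle of Section~\ref{s:order}. Hence $U_h$ is regular for all but finitely many $h\in(-h_0,h_0)$. Regularity is used only to show that our thresholds are exact.

\subsection{Results}

Below, $\kappa_0=\kappa_0(U)$ is the constant from Lemma~\ref{l:pin}. It does not depend on $N$ or on the noise.

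\begin{theorem}[steep walls, transitions]\label{th:k}
Let both walls be steep and $\kappa\geq\kappa_0$. There are $a>0$ and integers $k_0<N_0$, depending only on $U$ and $\kappa$, such that for all $N\geq N_0$
\[
\hat k\leq k_0\qquad\text{and}\qquad k_*\geq aN\geq k_0+2.
\]
\end{theorem}

Our main result is that such a ring finds the global minimum.

\begin{theorem}[slow cooling, convergence]\label{th:slow}
Let both walls be steep, $\kappa\geq\kappa_0$, $N\geq N_0$ and $\theta\leq1/(\alpha\hat k)$. Then for all $\lambda>0$, $z\in\R^N$ and $\e>0$
\[
\PP_{0,z}\big(\|Z(t)-\m_*\|>\e\big)\to0,\qquad t\to\infty.
\]
If $\theta<1/(\alpha\hat k)$, this probability is $\mathcal O(t^{-\alpha\theta})$.
\end{theorem}

A second threshold, of order $1/N$, divides the slow regime into two parts.

\begin{theorem}[slow cooling, sample paths]\label{th:as}
Under the assumptions of Theorem~\ref{th:slow} the following holds with probability one.
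\begin{itemize}
\item[(i)] If $\theta\leq1/(\alpha k_*)$, there are arbitrarily large times at which no particle lies in the deepest well $(s_{*-1},s_*)$.
\item[(ii)] If $\theta>1/(\alpha aN)$, then $Z(t)\in D_*$ for all large $t$. For regular $U$ it suffices that $\theta>1/(\alpha k_*)$.
\end{itemize}
\end{theorem}

\begin{theorem}[fast cooling, trapping]\label{th:fast}
Let $\kappa\geq\kappa_0$ and $\theta>1/(\alpha k_i)$. Assume that $U$ is regular or that $k_i=1$. Then for $z$ in a neighbourhood of $\m_i$
\[
\PP_{0,z}\big(Z(t)\notin D_i\text{ for some }t\big)=\mathcal O(\lambda^{1-\alpha\theta k_i}),\qquad\lambda\to\infty.
\]
Moreover, for all $\lambda>0$ and $z\in\R^N$, with positive probability $Z(t)\in D_i$ for all large $t$.
\end{theorem}

So if $U$ is regular or $\hat k=1$, the condition $\theta\leq1/(\alpha\hat k)$ in Theorem~\ref{th:slow} is also necessary. The integral test \eqref{eq:steep} is sharp as well.

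\begin{theorem}[soft walls, no convergence]\label{th:soft}
Let the right wall be soft. Then for all $\kappa,\theta,\lambda,\e>0$, $N\geq3$ and $z\in\R^N$
\[
\liminf_{t\to\infty}\PP_{0,z}\big(\|Z(t)-\m_n\|\leq\e\big)>0.
\]
If the left wall is soft, the same holds for $\m_1$. In particular, if both walls are soft, $Z(t)$ does not converge in probability to $\m_*$.
\end{theorem}

The last result describes the size of $\hat k$.

\begin{theorem}[size of the critical rate]\label{th:size}
\mbox{}
\begin{itemize}
\item[(i)] Let $\kappa\geq\kappa_0$ and let $J\supseteq I$ be a compact interval. One can alter $U$ outside $J$, keeping (U1)--(U3), the critical points and $\kappa_0$, so that both walls are steep and $\hat k=1$ for all large $N$.
\item[(ii)] Let $|U'(x)|\asymp|x|^p$ at infinity with $p>3$. Then $\hat k\asymp\kappa^{\frac12-\frac1{p-1}}$ as $\kappa\to\infty$, uniformly in $N\geq N_0(\kappa)$.
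\end{itemize}
\end{theorem}

With the walls from (i), a long ring finds the global minimum if and only if $\theta\leq1/\alpha$. This includes Cauchy noise with the schedule $1/t$ of Szu and Hartley.

The reflection $x\mapsto-x$ turns each statement below into its mirror image, which we use without separate proof.

\section{The ring without noise}

\subsection{Comparison of trajectories}\label{s:order}

We use the comparison principle for cooperative systems \cite[Chapter 3]{Smi95} in the following form. Let $z$ and $w$ be locally bounded paths such that $w-z$ is absolutely continuous and
\[
\tfrac{d}{dt}(w-z)\geq\kappa\Delta(w-z)-\big(U'(w)-U'(z)\big)\quad\text{a.e.}
\]
If $w\geq z$ initially, then $w\geq z$ at all later times. Indeed, the right-hand side is a locally bounded matrix with non-negative off-diagonal entries applied to $w-z$. Consequently $\Phi^h_t(z)$ and $\K^h(z)$ are non-decreasing in $z$ and $h$, and the solution of \eqref{eq:Z} is non-decreasing in $z$.

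Constant configurations follow the scalar equation $\dot x=-U_h'(x)$, whose solutions return from infinity in finite time. By comparison,
\begin{equation}\label{eq:down}
\text{the set }\Phi^h_1(\R^N)\text{ is bounded.}
\end{equation}
Since \eqref{eq:flow} is a gradient flow, all limit points of its trajectories are equilibria. Define
\begin{align*}
A_{\leq i}(h)&=\{z:\ \Phi^h_t(z)<s_i(h)\text{ for some }t\geq0\},\\
A_{\geq i}(h)&=\{z:\ \Phi^h_t(z)>s_{i-1}(h)\text{ for some }t\geq0\}.
\end{align*}
These sets are open, and a trajectory lies either entirely inside or entirely outside each of them. Comparison gives the following facts.
\begin{itemize}
\item If $z\in A_{\geq i}(h')$, $w\geq z$ and $h\geq h'$, then $w\in A_{\geq i}(h)$.
\item $\limsup_{t\to\infty}\max_j\Phi^h_t(z)_j\leq m_i(h)$, uniformly on compact subsets of $A_{\leq i}(h)$.
\item $A_{\leq i}(h)\cap A_{\geq i+1}(h)=\emptyset$ and $A_{\leq i}(h)\cap A_{\geq i}(h)=D_i(h)$.
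\end{itemize}

\subsection{Stable states of a stiff ring}

A ring with weak springs can rest with its particles in different wells. Stiff springs exclude this, and the required stiffness does not grow with $N$.

\begin{lemma}\label{l:pin}
There is $\kappa_0$ such that for all $\kappa\geq\kappa_0$, $N\geq3$ and $|h|\leq h_0$, the only critical points of $H_h$ with non-negative definite Hessian are $\m_1(h),\dots,\m_n(h)$. It depends only on $h_0$ and the restriction of $U$ to $I$.
\end{lemma}

\begin{proof}
The claim is clear for constant critical points. Let $e$ be a non-constant one, so that $\kappa\Delta e=U_h'(e)$. Consider a maximal coordinate with a smaller neighbour and a minimal coordinate with a larger neighbour. They give $U_h'(\max e)<0<U_h'(\min e)$. Hence $e\in I^N$, and some $s_i(h)$ lies between $\min e$ and $\max e$. We rotate the ring so that $e_0\leq s_i(h)\leq e_1$, and extend $e$ periodically to $\Z$.

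Suppose that the Hessian at $e$ is non-negative. For a finitely supported $\psi$ on $\Z$, test the Hessian with $\phi_j=(\sum_l\psi_{j+lN}^2)^{1/2}$. By the triangle inequality $(\phi_{j+1}-\phi_j)^2\leq\sum_l(\psi_{j+1+lN}-\psi_{j+lN})^2$, so
\begin{equation}\label{eq:form}
\sum_{j\in\Z}\big(\kappa(\psi_{j+1}-\psi_j)^2+U''(e_j)\psi_j^2\big)\geq0.
\end{equation}

Assume that such points $e$ exist along a sequence $\kappa\to\infty$, with arbitrary $N$ and tilts. We may suppose that $i$ is fixed and that the tilts converge to some $h$. Interpolate the values $e_j$ linearly between the points $j/\sqrt\kappa$. The resulting functions and their second difference quotients are uniformly bounded, and hence so are their first difference quotients. A subsequence converges locally uniformly to a bounded Lipschitz function $u$. It solves $u''=U_h'(u)$ weakly, hence classically, and $u(0)=s_i(h)$. By \eqref{eq:form},
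\[
Q(\psi)=\int_\R\big(\psi'^2+U''(u)\psi^2\big)\,dx\geq0
\]
for all smooth, and then all Lipschitz, $\psi$ with compact support. Since $U''(s_i(h))<0$, the function $u$ is not constant.

Suppose that $v=u'$ vanishes at some $x_0$. Then $v'(x_0)\neq0$, because $u$ is not constant. Let $\chi_r$ be the piecewise linear cut-off equal to $1$ for $|x-x_0|\leq r$ and to $0$ for $|x-x_0|\geq2r$. Let $\varphi$ be smooth, with $\varphi(x_0)=1$ and with no other zero of $v$ in its support. Integrating by parts and using $v''=U''(u)v$, we get for large $r$
\[
Q(|v|\chi_r)=Q(v\chi_r)=\int v^2\chi_r'^2\,dx=\mathcal O(1/r),\qquad Q(|v|\chi_r,\varphi)=-2|v'(x_0)|.
\]
As $r\to\infty$ this contradicts the Cauchy--Schwarz inequality for $Q$.

Thus $u$ is strictly monotone. Its limits $u_\pm$ at $\pm\infty$ are distinct critical points of $U_h$, and $u'\to0$ at $\pm\infty$. The first integral gives $U_h(u)-U_h(u_\pm)=u'^2/2>0$. Hence $u_-$ and $u_+$ are two minima with the same value of $U_h$, which is impossible.
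\end{proof}

It follows that an arbitrarily small tilt decides on which side of a barrier the ring ends up.

\begin{lemma}\label{l:dich}
Let $\kappa\geq\kappa_0$, $1\leq i<n$ and $-h_0\leq h'<h\leq h_0$. Then
\[
A_{\leq i}(h')\cup A_{\geq i+1}(h)=\R^N.
\]
\end{lemma}

\begin{proof}
Let $z\notin A_{\leq i}(h')$, and let $e$ be a limit point of $\Phi^{h'}_t(z)$. Then $e$ is an equilibrium for the tilt $h'$, and $\max e\geq s_i(h')$. Put $w(t)=\Phi^h_t(e)$. The velocity $v=\dot w$ solves $\dot v=\kappa\Delta v-U''(w)v$ with $v(0)=h-h'>0$, so it stays positive. Hence $w$ increases to an equilibrium $e'$, and $v\to0$.

Suppose that the lowest eigenvalue of the Hessian at $e'$ is $-\mu<0$. By the Perron--Frobenius theorem it has an eigenvector $\phi>0$. For large $t$,
\[
\tfrac d{dt}\langle\phi,v\rangle=\mu\langle\phi,v\rangle+\sum_j\big(U''(e'_j)-U''(w_j)\big)\phi_jv_j\geq\tfrac\mu2\langle\phi,v\rangle,
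\]
which contradicts $v\to0$. So $e'=\m_l(h)$ by Lemma~\ref{l:pin}, and $l>i$ because $m_l(h)\geq s_i(h')$.

Thus $e\in A_{\geq i+1}(h)$. This set is open, so it contains $\Phi^{h'}_t(z)$ for some $t$. It then contains the larger point $\Phi^h_t(z)$, and therefore $z$.
\end{proof}

\section{Transitions between the wells}

\subsection{Transitions to deeper wells}

\begin{lemma}\label{l:drop}
Let $\kappa\geq\kappa_0$ and $i<n$. If $w\geq\m_i$ and $H(w)<H(\m_i)$, then $w\in A_{\geq i+1}$.
\end{lemma}

\begin{proof}
For $h<0$ close to zero we have $w\geq\m_i(h)$ and $H_h(w)<H_h(\m_i(h))$. The first inequality gives $w\in A_{\geq i}(h)$, and the second gives $w\notin D_i(h)$. Hence $w\notin A_{\leq i}(h)$, and Lemma~\ref{l:dich} applies.
\end{proof}

Put $k_0=\lfloor\kappa|I|^2/\gamma\rfloor+1$ and let $N>k_0$. For $i\neq*$, let $w^i$ be the configuration equal to $m_*$ at the sites $1,\dots,k_0$ and to $m_i$ elsewhere. Only two of its springs are stretched, so
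\begin{equation}\label{eq:block}
H(w^i)-H(\m_i)\leq-k_0\gamma+\kappa|I|^2<0.
\end{equation}
It is reached from $\m_i$ by $k_0$ kicks. Lemma~\ref{l:drop} and its mirror image give $\hat k\leq k_0$.

\subsection{Transitions to shallower wells: steep walls}

A kick can raise $H$ by any amount. We construct another Lyapunov function, which discounts the energy lost while a kicked particle falls back along a wall.

\begin{lemma}\label{l:V}
Let both walls be steep. There is $C_0=C_0(U,\kappa)$ such that for all $N$ and $|h|\leq h_0$ there is a continuous function $V$ on $\R^N$ with three properties: $V=H_h$ on $I^N$, $V$ does not increase along $\Phi^h$, and a kick changes $V$ by at most $C_0$.
\end{lemma}

\begin{proof}
Choose $R$ so that $I\subset(-R,R)$ and $U_h'(x)/x\geq4\kappa$ for $|x|\geq R$, $|h|\leq h_0$. Let $\Pi$ be the coordinatewise projection onto $[-R,R]$. Put
\[
\rho(x)=(|x|-R)_+,\qquad g(x)=\int_0^x\frac{\rho(y)}{U_h'(y)}\,dy,
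\]
where the integrand is zero on $[-R,R]$. Then $g\geq0$ and $|g'|\leq1/(4\kappa)$. Since the walls are steep, $g$ is bounded by a constant $\bar g$ independent of $h$.

Let $z(t)$ solve \eqref{eq:flow}. If $z_j>R$, then $g'(z_j)>0$ and $z_{j\pm1}-z_j\leq\rho(z_{j\pm1})$. If $z_j<-R$, then $g'(z_j)<0$ and $z_{j\pm1}-z_j\geq-\rho(z_{j\pm1})$. Hence for every $j$
\[
\kappa g'(z_j)(\Delta z)_j\leq\tfrac14\big(\rho(z_{j-1})+\rho(z_{j+1})\big).
\]
Since $g'U_h'=\rho$, summation gives
\begin{equation}\label{eq:g}
\frac d{dt}\sum_jg(z_j)\leq-\frac12\sum_j\rho(z_j).
\end{equation}

On $[-R,R]^N$ all partial derivatives of $H_h$ are bounded by $B=\max_{[-R,R]}|U'|+h_0+4\kappa R$. If $|z_j|<R$, then $\dot z_j$ differs from $-(\partial_jH_h)(\Pi z)$ by at most $\kappa(\rho(z_{j-1})+\rho(z_{j+1}))$. Therefore, for almost all $t$,
\begin{equation}\label{eq:H}
\frac d{dt}H_h(\Pi z)=\sum_{j:|z_j|<R}(\partial_jH_h)(\Pi z)\,\dot z_j\leq2\kappa B\sum_j\rho(z_j).
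\end{equation}
By \eqref{eq:g} and \eqref{eq:H}, the function
\[
V(z)=H_h(\Pi z)+4\kappa B\sum_jg(z_j)
\]
does not increase along the flow. It equals $H_h$ on $[-R,R]^N$. A change of one coordinate alters it by at most $C_0=2RB+4\kappa B\bar g$.
\end{proof}

Put $a=\gamma/C_0$. With fewer than $aN$ kicks the ring cannot cross a barrier without going on at least as far as a deeper well.

\begin{lemma}\label{l:up}
Let both walls be steep, $\kappa\geq\kappa_0$ and $|h_1|<h_0$. Let $\K$ be a control with $k<aN$ kicks such that $\K^{h_1}(\m_i(h_1))>s_i(h_1)$. Then $\K^{h_1}(\m_i(h_1))\in A_{\geq l}(h_1)$ for some $l>i$ with $U(m_l)<U(m_i)$.
\end{lemma}

\begin{proof}
The point $z(h)=\K^h(\m_i(h))$ is continuous and non-decreasing in $h$. So $z(h)>s_i(h)$ on an interval $[h_2,h_1]$ with $-h_0<h_2<h_1$. For $h$ in this interval, let $l(h)>i$ be the smallest $l$ with $z(h)\in A_{\leq l}(h)$. There are finitely many wells, so we can choose $h'<h$ in the interval with $l(h')=l(h)=l$.

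Since $z(h')\notin A_{\leq l-1}(h')$, Lemma~\ref{l:dich} gives $z(h')\in A_{\geq l}(h)$. Hence $z(h)\in A_{\geq l}(h)$ and $z(h_1)\in A_{\geq l}(h_1)$. In particular $z(h)\in D_l(h)$. Lemma~\ref{l:V} now yields
\[
N\big(U_h(m_l(h))-U_h(m_i(h))\big)\leq C_0k<\gamma N.
\]
By the choice of $\gamma$ this forces $U(m_l)<U(m_i)$.
\end{proof}

Call $i$ a \emph{left record} if $U(m_l)>U(m_i)$ for all $l<i$, and a \emph{right record} if this holds for all $l>i$. By Lemma~\ref{l:up} and its mirror image, for $|h|<h_0$,
\begin{equation}\label{eq:rec}
k_i^-(h)\geq aN\text{ for left records},\qquad k_i^+(h)\geq aN\text{ for right records}.
\end{equation}
The index $*$ is a record of both kinds, so $k_*\geq aN$. We choose $N_0\geq k_0+2$ with $aN_0\geq k_0+2$. This proves Theorem~\ref{th:k}.

\subsection{Soft walls}

Along a soft wall a kicked particle falls back so slowly that it lifts its neighbour arbitrarily high. The neighbour then lifts the next particle.

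\begin{lemma}\label{l:soft}
Let the right wall be soft, $\kappa>0$ and $q\geq1$. There is $Y>m_n$, independent of $N\geq q$, with the following property. If $z\geq m_1$ and $z_1\geq Y$, then at some time $t$ the first $q$ coordinates of $\Phi_t(z)$ all exceed $m_n$.
\end{lemma}

\begin{proof}
The trajectory $z(t)=\Phi_t(z)$ stays above $m_1$. Fix $R>m_n$ such that $2\kappa(x-m_1)\leq U'(x)$ for $x\geq R$. Then
\begin{equation}\label{eq:fall}
\dot z_j\geq-2U'(z_j)\quad\text{whenever }z_j\geq R.
\end{equation}
Define $\tau>0$, and then choose $R'>R+1$, by
\[
q\tau=\int_R^{R+1}\frac{dx}{2U'(x)},\qquad\int_{R'}^\infty\frac{dx}{2U'(x)}\leq\tau.
\]

We claim that for every $M\geq R'$ there is $M'\geq M$ such that $z_j(t)\geq M'$ forces $z_{j+1}\geq M$ somewhere in $[t,t+\tau]$. Suppose that $z_j(t)\geq M'$ and that $z_{j+1}$ stays in $[m_1,M)$ on this interval. Then $\dot z_{j+1}\geq\kappa(z_j-m_1)-C_M$ there, where $C_M$ depends only on $M$, $U$ and $\kappa$. Together with \eqref{eq:fall} this gives
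\[
M-m_1+C_M\tau\geq\kappa\int_t^{t+\tau}(z_j(u)-m_1)\,du\geq\kappa\int_{R'}^{M'}\frac{x-m_1}{2U'(x)}\,dx.
\]
The wall is soft, so this is false for large $M'$. The claim follows.

Put $M_q=R'$, $M_j=(M_{j+1})'$ for $j<q$, and $Y=M_1$. Then each of $z_1,\dots,z_q$ exceeds $R+1$ at some time in $[0,q\tau]$. By \eqref{eq:fall} it needs more than $q\tau$ units of time to come down to $R$. So all of them exceed $R$ at time $q\tau$.
\end{proof}

\subsection{The size of $\hat k$}

This subsection proves Theorem~\ref{th:size} and is not used later.

\emph{Part (i).} Enlarge $J$ so that $|U'|>1$ outside its interior. All modifications below keep this inequality. Hence they keep $h_0$, $\gamma$, $\kappa_0$ and $k_0$.

First alter $U$ outside $J$ so that $U'(x)=x|x|$ for large $|x|$. Both walls are now soft. Let $i<*$ and $N>k_0$. By Lemma~\ref{l:soft} with $q=k_0$, one kick leads from $\m_i$ to a point $z\geq w^i$, along a path which stays in $[m_i,Y]^N$. The mirror statement holds for $i>*$. The coordinates of all these paths stay in a compact interval $J'\supseteq J$ independent of $N$.

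Now alter the potential outside $J'$ so that $U'(x)=x^3$ for large $|x|$. The walls become steep and the paths do not change. By \eqref{eq:block} and Lemma~\ref{l:drop}, $k_i=1$ for all $i\neq*$.

\medskip
\emph{Part (ii).} In this proof the constants $c,C>0$ do not depend on $\kappa$ or $N$. Put $Y=\kappa^{1/(p-1)}=o(\sqrt\kappa)$, and note that $N>k_0\geq c\kappa$. The kernel $\pi_t$ of $e^{\kappa t\Delta}$ on $\Z$ is unimodal and bounded by $C(1+\kappa t)^{-1/2}$. So if the points of $E\subset\Z$ are at least $q$ apart, then
\begin{equation}\label{eq:heat}
\sum_{x\in E}\pi_t(x)\leq C\big((1+\kappa t)^{-1/2}+q^{-1}\big).
\end{equation}
With $q=N$ this bounds the heat kernel of the ring.

\emph{Lower bound.} Suppose that $k$ kicks, given at times $t_r$, take $\m_i$ above $s_i$. By comparison we may discard the negative kicks. Put $d=(s_i-m_i)/2$. There are $\mu,C_1>0$ such that
\[
U'(m_i+x)\geq\mu(x+x^p)-C_1\I{x>d},\qquad x\geq0.
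\]
Let $v^r$ start from zero, receive only the $r$-th kick, and otherwise solve $\dot v=\kappa\Delta v-\mu(v+v^p)$. Then $\|v^r(t_r+u)\|\leq Cu^{-1/(p-1)}$. Up to time $t_r+1/\kappa$, the sum of $v^r_j$ over the sites that were not kicked is at most $2\kappa\int_0^{1/\kappa}Cu^{-1/(p-1)}du\leq CY$. At that time the sum over all sites is at most $CY$, and afterwards it decreases. Hence $v=\sum_rv^r$ satisfies $\sum_j\min\{v_j,1\}\leq CkY$ at all times.

Let $w$ solve $\dot w_j=\kappa(\Delta w)_j-\mu w_j+C_1\I{v_j>d/2}$ with $w(0)=0$. The source has total mass at most $CkY$. By \eqref{eq:heat},
\[
\|w(t)\|\leq CkY\int_0^\infty e^{-\mu u}\big((\kappa u)^{-1/2}+N^{-1}\big)du\leq C_2kY/\sqrt\kappa.
\]
Suppose that the right-hand side is at most $d/2$. Then $\I{v_j+w_j>d}\leq\I{v_j>d/2}$. Since also $\sum_r(v^r)^p\leq(v+w)^p$, the path $m_i+v+w$ is a supersolution of \eqref{eq:flow} with the same kicks. As $v\to0$, the controlled path eventually lies below $s_i$, a contradiction. Therefore $k\geq c\sqrt\kappa/Y$. The bound for $k_i^-$ is the mirror image.

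\emph{Upper bound.} Let $i<*$. Take a configuration which equals $m_*$ on $\lceil A\sqrt\kappa\rceil$ consecutive sites, descends linearly to $m_i$ over $\lceil\sqrt\kappa\rceil$ sites on either side, and equals $m_i$ elsewhere. Its energy is at most $H(\m_i)+(C-A\gamma)\sqrt\kappa$. Fix $A>C/\gamma$. By Lemma~\ref{l:drop} it suffices to lift an arc of $\mathcal O(\sqrt\kappa)$ particles above $m_*$ by positive kicks.

Let $q=\lfloor Y/M\rfloor$, where $M\geq1$ is a constant to be chosen. At time zero give a kick of size $Y$ to every $q$-th particle of the arc. Let $v$ solve $\dot v=\kappa\Delta v$ with these kicks as initial data, and put $t_1=q^2/\kappa\leq1$. By \eqref{eq:heat} and the local limit theorem,
\[
\|v(t)\|\leq CY(1+\kappa t)^{-1/2}\text{ for }t\leq t_1,\qquad v_j(t_1)\geq cY/q\geq cM\text{ on the arc},
\]
with constants independent of $M$. We have $U'(m_i+x)\leq C_3(x+x^p)$ for $x\geq0$. Hence $m_i+\phi v$ is a subsolution of \eqref{eq:flow} if
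\[
\phi(t)=\exp\Big(-C_3\int_0^t\big(1+\|v(u)\|^{p-1}\big)du\Big).
\]
Since $p>3$ and $Y^{p-1}=\kappa$, the value $\phi(t_1)$ is bounded below independently of $M$ and $\kappa$. For a large fixed $M$ the arc is therefore above $m_*$ at time $t_1$. We have used $\mathcal O(\sqrt\kappa/Y)$ kicks. \qed

\section{Predominant behaviour of the annealed ring}

From now on $U$, $\kappa$, $N$, $\alpha$ and $\theta$ are fixed. Constants do not depend on the time variables, and they are uniform for $\lambda$ bounded away from zero. We repeatedly use that $\sigma(s)/\sigma(s+T)$ is bounded for fixed $T$.

\subsection{Big and small jumps}

The jumps of $\int_0^t\sigma\,dL_j$ form a Poisson random measure with intensity $\sigma(t)^\alpha dt\,|y|^{-1-\alpha}dy$. Fix $\delta>0$ and write the noise in \eqref{eq:Z} as $\xi+\eta$, where $\eta$ collects the \emph{big} jumps, $|y|>\delta$. The process $\xi$ is a symmetric martingale independent of $\eta$. Each big jump is a kick, and big jumps arrive at rate $\beta\sigma(t)^\alpha$ with $\beta=2N/(\alpha\delta^\alpha)$. Therefore
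\begin{equation}\label{eq:big}
\PP\big(\text{at least $k$ big jumps in }[s,s+T]\big)\leq(\beta T)^k\sigma(s)^{\alpha k}.
\end{equation}
Put $\omega(s,T)=\sup_{s\leq u\leq s+T}\|\xi(u)-\xi(s)\|$. For $\zeta>0$,
\begin{align}
\PP(\omega(s,T)>\zeta)&\leq\frac{2NT\sigma(s)^\alpha\delta^{2-\alpha}}{(2-\alpha)\zeta^2},\label{eq:sm1}\\
\PP(\omega(s,T)>\zeta)&\leq C(T,\delta)\,\sigma(s)^{\alpha\zeta/\delta}.\label{eq:sm2}
\end{align}
The first bound is Kolmogorov's inequality. For the second we may assume $\sigma(s)<1$. If $v>0$ and $|y|\leq\delta$, then $\cosh(vy)-1\leq(y/\delta)^2e^{v\delta}$. So Doob's inequality for $\exp(\pm v(\xi_j(u)-\xi_j(s)))$ bounds the probability by $2N\exp(-v\zeta+C\sigma(s)^\alpha e^{v\delta})$. It remains to take $e^{v\delta}=\sigma(s)^{-\alpha}$.

\subsection{Following a control}

\begin{lemma}\label{l:follow}
Let $G\subset\R^N$ be open, and let $\K$ be a control with $k$ kicks such that $\K(z_0)\in G$. There are a neighbourhood $F$ of $z_0$, a time $T$ larger than the duration of $\K$, and $c>0$ such that
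\begin{equation}\label{eq:follow}
\PP_{s,z}\big(Z(s+T)\in G\big)\geq c\,\sigma(s)^{\alpha k},\qquad s\geq0,\ z\in F.
\end{equation}
\end{lemma}

\begin{proof}
The endpoint of a controlled path depends continuously on the starting point, the kick sizes and the waiting times. Lengthening the waiting times slightly, we may assume that there are $k'\leq k$ kicks, of sizes $y_r\neq0$, at times $0<t_1<\dots<t_{k'}<T$. The drift is locally Lipschitz. So for small $\zeta>0$ the endpoint stays in $G$ if we change $z_0$, $t_r$ and $y_r$ by at most $\zeta$ and add a forcing of uniform norm at most $\zeta$. We take $\zeta<\min_r|y_r|/2$ so small that the intervals $[t_r-\zeta,t_r+\zeta]$ are disjoint and lie in $(0,T)$.

By \eqref{eq:sm1} we can choose $\delta<\zeta$ such that $\PP(\omega(s,T)\leq\zeta)\geq1/2$ for all $s$. Consider the event that $\eta$ has exactly $k'$ jumps in $[s,s+T]$, at the prescribed sites, with times within $\zeta$ of $s+t_r$ and sizes within $\zeta$ of $y_r$. It is independent of $\xi$ and has probability at least $c\,\sigma(s+T)^{\alpha k'}\exp(-\beta T\sigma(0)^\alpha)$. Since $\sigma$ is bounded, \eqref{eq:follow} follows.
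\end{proof}

\subsection{Staying below a barrier}

The next lemma is the converse estimate. Its proof absorbs the small jumps into a tilt of the potential.

\begin{lemma}\label{l:stay}
Assume either that $k=1$, or that $\kappa\geq\kappa_0$ and $k$ is a positive integer with $k\leq k_i^+(h)$ for some $h>0$. For every $\e>0$ there are $b>m_i$ and $C$ such that for all $z\leq b$ and $0\leq s\leq t$
\begin{align}
\PP_{s,z}\big(Z(u)\notin A_{\leq i}\text{ for some }u\in[s,t]\big)&\leq C\int_s^{t+1}\sigma(u)^{\alpha k}du,\label{eq:stay1}\\
\PP_{s,z}\big(\max_jZ_j(t)>m_i+\e\big)&\leq C\sigma(t)^\alpha+C\int_s^{t+1}\sigma(u)^{\alpha k}du.\label{eq:stay2}
\end{align}
Moreover, for every $\kappa>0$ and uniformly in $z\in\R^N$,
\begin{equation}\label{eq:stay3}
\PP_{0,z}\big(\max_jZ_j(t)>m_n+\e\big)=\mathcal O(t^{-\alpha\theta}),\qquad t\to\infty.
\end{equation}
\end{lemma}

\begin{proof}
\emph{1. Uniform relaxation time.} Choose $h>0$ so small that $k_i^+(h)\geq k$ and $b=m_i(h)<m_i+\e$. Put $h'=h/2$. Let $S$ be the set of all points $\K^{h'}(\m_i(h))$, where $\K$ is a control with $k-1$ kicks. We claim that its closure $\bar S$ lies in $A_{\leq i}(h')$.

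This is clear if $i=n$. It is also clear if $k=1$, since then all points of $S$ lie below $b$. In the remaining case, the point $\K^h(\m_i(h))$ is not in $A_{\geq i+1}(h)$ by the definition of $k_i^+(h)$. Neither is the smaller point $\K^{h'}(\m_i(h))$. The set $A_{\geq i+1}(h)$ is open, so it misses $\bar S$, and Lemma~\ref{l:dich} proves the claim.

By \eqref{eq:down}, $\Phi^{h'}_1(S)$ is a bounded subset of $S$. Its closure is thus a compact subset of $A_{\leq i}(h')$. Since $m_i(h')<b$, there are $T_0\geq1$ and $\zeta>0$ with
\begin{equation}\label{eq:relax}
\Phi^{h'}_t(w)\leq b-2\zeta,\qquad w\in S,\ t\geq T_0.
\end{equation}
We decrease $\zeta$ so that $(4\kappa+2\Lambda)\zeta\leq h'$ and $b+2\zeta\leq m_i+\e$. Put $T=(k+1)T_0$ and $\delta=\zeta/(2k)$.

\emph{2. One time window.} Call a time $\tau$ \emph{good} if $[\tau,\tau+T]$ contains fewer than $k$ big jumps and $\omega(\tau,T)\leq\zeta$. Let $\tau$ be good and $Z(\tau)\leq b$. On $[\tau,\tau+T]$ put $X=Z-(\xi-\xi(\tau))-\zeta$, so that $X\leq Z\leq X+2\zeta$. Between big jumps $X$ is absolutely continuous, and by (U2)
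\[
\dot X=\kappa\Delta Z-U'(Z)\leq\kappa\Delta X+4\kappa\zeta-U'(X)+2\Lambda\zeta\leq\kappa\Delta X-U'(X)+h'.
\]
Let $W$ start from $\m_i(h)$ at time $\tau$, follow $\Phi^{h'}$, and receive the big jumps as kicks. Then $W(u)\in S$ and $Z(u)\leq W(u)+2\zeta$ for $u\in[\tau,\tau+T]$. For such $u$ we obtain three conclusions.
\begin{itemize}
\item[(a)] If $(\tau,u]$ contains no big jump, then $Z(u)\leq b+2\zeta$.
\item[(b)] If $u\geq\tau+T_0$ and $(u-T_0,u]$ contains no big jump, then $Z(u)\leq b$ by \eqref{eq:relax}.
\item[(c)] $Z(u)\in A_{\leq i}$. Indeed, $\Phi^{h'}_t(W(u))+2\zeta$ is a supersolution of the untilted equation, because $2\Lambda\zeta\leq h'$. Hence $\Phi_{T_0}(Z(u))\leq b<s_i$.
\end{itemize}

\emph{3. Iteration.} Let $\mathcal E$ be the event that all $\tau\in[s,t]$ are good. Each window $[\tau,\tau+T]$ lies in one of the intervals $[s+r,s+r+T+1]$, $r=0,\dots,\lfloor t-s\rfloor$. We apply \eqref{eq:big} to these intervals, and \eqref{eq:sm2} with $\zeta/2$ in place of $\zeta$. This gives
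\[
\PP(\mathcal E^c)\leq C\sum_{r=0}^{\lfloor t-s\rfloor}\sigma(s+r)^{\alpha k}\leq C'\int_s^{t+1}\sigma(u)^{\alpha k}du.
\]

Assume that $\mathcal E$ occurs, and put $\tau_0=s$. Suppose that $\tau_r\leq t$ and $Z(\tau_r)\leq b$. One of the $k$ consecutive intervals of length $T_0$ after $\tau_r$ contains no big jump. By (b) there is $\tau_{r+1}\in[\tau_r+T_0,\tau_r+kT_0]$ with $Z(\tau_{r+1})\leq b$. The intervals $[\tau_r,\tau_{r+1}]$ cover $[s,t]$, so (c) proves \eqref{eq:stay1}.

Assume in addition that $(\max\{s,t-T_0\},t]$ contains no big jump. This fails with probability at most $C\sigma(t)^\alpha$. If $t<s+T_0$, then $Z(t)\leq m_i+\e$ by (a). Otherwise take the last $\tau_r\leq t-T_0$. Then $t<\tau_{r+1}+T_0\leq\tau_r+T$, and $Z(t)\leq b$ by (b). This proves \eqref{eq:stay2}.

Finally, for $i=n$ and $k=1$, \eqref{eq:down} shows that we may take $S=\R^N$ in \eqref{eq:relax}. We apply Step~2 with $\tau=t-T_0$ and $W(\tau)=Z(\tau)$. It gives $Z(t)\leq b$ whenever $\tau$ is good, and \eqref{eq:stay3} follows.
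\end{proof}

\section{Convergence in the slow cooling regime}

We first let the ring make repeated attempts to follow a control.

\begin{lemma}\label{l:try}
Let \eqref{eq:follow} hold for non-empty Borel sets $F$ and $G$. Let $\tau$ be the first of the times $s+T,s+2T,\dots$ at which $Z\in G$. Then for $t\geq s+T$
\[
\PP_{0,z}(\tau>t)\leq\sup_{u\geq s}\PP_{0,z}(Z(u)\notin F)+\exp\Big(-\frac cT\int_s^{t-T}\sigma(u)^{\alpha k}du\Big).
\]
\end{lemma}

\begin{proof}
Denote the supremum by $q$. Put $x_r=\PP_{0,z}(\tau>s+rT)$ and $c_r=c\,\sigma(s+rT)^{\alpha k}\leq1$. By the Markov property $x_{r+1}\leq x_r-c_r(x_r-q)$. Hence $x_r-q\leq\exp(-c_0-\dots-c_{r-1})$. Take $r=\lfloor(t-s)/T\rfloor$ and use that $\sigma$ decreases.
\end{proof}

Put $p_i(t,\e)=\PP_{0,z}(\min_jZ_j(t)<m_i-\e)$. The mirror image of \eqref{eq:stay3} gives
\begin{equation}\label{eq:base}
p_1(t,\e)=\mathcal O(t^{-\alpha\theta}).
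\end{equation}
The next lemma passes such an estimate from one well to another.

\begin{lemma}\label{l:step}
Suppose that a control with $k$ kicks leads from $\m_i$ into $A_{\geq l}$. Assume either that $K=1$, or that $\kappa\geq\kappa_0$ and $K$ is a positive integer with $K\leq k_l^-(h)$ for some $h<0$. For every $\e>0$ there are $\e',c,C,T>0$ such that for $t\geq s+T$
\begin{equation}\label{eq:step}
\begin{aligned}
1-p_l(t,\e)\geq{}&\Big[1-\sup_{u\geq s}p_i(u,\e')-\exp\Big(-c\int_s^{t-T}\sigma(u)^{\alpha k}du\Big)\Big]_+\\
&\times\Big[1-C\sigma(t)^\alpha-C\int_s^{t+1}\sigma(u)^{\alpha K}du\Big]_+.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Take $b<m_l$ from the mirror image of Lemma~\ref{l:stay}, applied to $l$, $K$ and $\e$. Put $G=\{z:z>b\}$. If we lengthen the control, it ends in $G$. By Lemma~\ref{l:follow}, the bound \eqref{eq:follow} holds at the constant configuration $m_i-\e'$ for some $\e'>0$. By comparison it holds on $F=\{z:z\geq m_i-\e'\}$.

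By Lemma~\ref{l:try}, the first factor in \eqref{eq:step} is a lower bound for $\PP_{0,z}(\tau\leq t)$. On this event we apply the Markov property at $\tau$ and the mirror image of \eqref{eq:stay2}, which gives the second factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slow}]
The left records form an increasing sequence which begins with $1$ and ends with $*$. Let $i\neq*$ be a left record and let $l$ be the next one. We have $k_i\leq k_0<aN\leq k_i^-$ by \eqref{eq:rec}, so $k_i^+=k_i\leq\hat k$. All wells deeper than the $i$-th have index at least $l$. By Lemma~\ref{l:up}, a control with $\hat k$ kicks therefore leads from $\m_i$ into $A_{\geq l}$.

By \eqref{eq:rec}, Lemma~\ref{l:step} applies with $k=\hat k$ and $K=\hat k+2$. It gives
\[
p_l(t,\e)\leq\sup_{u\geq s}p_i(u,\e')+\exp\Big(-c\int_s^{t-T}\sigma^{\alpha\hat k}du\Big)+C\sigma(t)^\alpha+C\int_s^{t+1}\sigma^{\alpha(\hat k+2)}du.
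\]
If $\alpha\theta\hat k=1$, take $s=\sqrt t$. Then the last three terms tend to zero. If $\alpha\theta\hat k<1$, take $s=t-t^{\alpha\theta\hat k}\ln^2t$. Then $s/t\to1$, the second term is at most $e^{-c'\ln^2t}$, and the last term is $\mathcal O(t^{-2\alpha\theta}\ln^2t)$.

We start from \eqref{eq:base} and use induction along the left records. For every $\e>0$ we obtain $p_*(t,\e)\to0$ in the first case and $p_*(t,\e)=\mathcal O(t^{-\alpha\theta})$ in the second. The mirror argument along the right records gives the same bounds for $\PP_{0,z}(\max_jZ_j(t)>m_*+\e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:as}]
(i) Let $G=\{z:z>s_*\}\cup\{z:z<s_{*-1}\}$. By Lemma~\ref{l:follow}, the bound \eqref{eq:follow} holds with $k=k_*$ on a neighbourhood $F$ of $\m_*$. Since $\int^\infty\sigma^{\alpha k_*}du=\infty$, Lemma~\ref{l:try} gives
\[
\PP_{0,z}\big(Z(u)\notin G\text{ for all }u\geq s\big)\leq\sup_{u\geq s}\PP_{0,z}(Z(u)\notin F).
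\]
The left-hand side is non-decreasing in $s$, and the right-hand side tends to zero by Theorem~\ref{th:slow}. So the left-hand side vanishes for every $s$.

(ii) Put $k=\lceil aN\rceil$ in general, and $k=k_*$ if $U$ is regular. In both cases $\alpha\theta k>1$ and $k_*^\pm(h)\geq k$ for small $|h|$. By \eqref{eq:stay1} and its mirror image there is a neighbourhood $F$ of $\m_*$ such that
\[
\PP_{0,z}\big(Z(u)\in D_*\text{ for all }u\geq s\big)\geq\PP_{0,z}(Z(s)\in F)-C\int_s^\infty\sigma(u)^{\alpha k}du.
\]
The right-hand side tends to one as $s\to\infty$.
\end{proof}

\section{Trapping in the fast cooling regime, and soft walls}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
Under either assumption $k_i^\pm(h)\geq k_i$ for small $|h|$. By \eqref{eq:stay1} and its mirror image there is an open neighbourhood $G$ of $\m_i$ such that
\begin{equation}\label{eq:trap}
\PP_{s,z}\big(Z(u)\notin D_i\text{ for some }u\geq s\big)\leq C(\lambda+s)^{1-\alpha\theta k_i},\qquad z\in G.
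\end{equation}
For $s=0$ this is the first claim.

From any point $z$, a control with $N$ kicks can move the ring to $\m_i$ and leave it there for as long as we wish. By Lemma~\ref{l:follow}, $\PP_{0,z}(Z(T)\in G)>0$ for arbitrarily large $T$. The second claim follows from \eqref{eq:trap} with $s=T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:soft}]
We use Lemmas~\ref{l:stay} and \ref{l:step} only with $k=K=1$, so $\kappa>0$ is arbitrary.

Let $\alpha\theta\leq1$. By Lemma~\ref{l:soft} with $q=N$, one kick leads from $\m_1$ into $A_{\geq n}$. Apply \eqref{eq:step} with $i=1$ and $l=n$. For large $t$ define $s=s(t)$ by $\int_s^t\sigma^\alpha du=1/(2C)$. Then $s\to\infty$, and \eqref{eq:base} gives
\[
\liminf_{t\to\infty}\big(1-p_n(t,\e)\big)\geq\tfrac12\big(1-e^{-c/(2C)}\big)>0.
\]
Together with \eqref{eq:stay3} this proves the claim.

Let $\alpha\theta>1$. As in the preceding proof, there are arbitrarily large $T$ such that $Z(T)$ lies in a given neighbourhood of $\m_n$ with positive probability. If the neighbourhood is small, \eqref{eq:stay2} and its mirror image bound the conditional probability of $\|Z(t)-\m_n\|>\e$ by $C\sigma(t)^\alpha+C\int_T^\infty\sigma^\alpha du$. For large $T$ this is less than $1/2$ for all $t\geq T$.
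\end{proof}

Up to reflection, one arrangement of walls is settled by neither Theorem~\ref{th:slow} nor Theorem~\ref{th:soft}: the left wall is steep, the right wall is soft, and $m_*=m_n$. Positive kicks can be discarded in the definition of $k_n^-(h)$, so this number does not depend on the right wall. Hence $k_n^-(h)\geq aN$ for some $a>0$ by \eqref{eq:rec}. We apply \eqref{eq:step} with $i=1$, $l=n$, $k=1$ and $K=3$, choose $s$ as in the proof of Theorem~\ref{th:slow}, and use \eqref{eq:stay3}. This shows that $Z(t)\to\m_*$ in probability for $\kappa\geq\kappa_0$, large $N$ and $\theta\leq1/\alpha$.

\section{Conclusion and discussion}

Under (U1)--(U3) we have determined when a ring of L\'evy flights can be annealed to the global minimum. Suitable $\kappa$, $N$ and $\theta$ exist if and only if the wall is steep on each side of $m_*$ on which there is another well. The dynamics uses only $U'$ and never evaluates $U$.

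For steep walls, $\kappa\geq\kappa_0$, $N\geq N_0$ and regular $U$, the two cooling regimes of a single particle are replaced by three.
\begin{itemize}
\item For $\alpha\theta\leq1/k_*$ the ring converges to the global minimum in probability, but leaves its well infinitely often.
\item For $1/k_*<\alpha\theta\leq1/\hat k$ it converges in probability, and almost surely it stays in the domain of attraction of the global minimum from some time on.
\item For $\alpha\theta>1/\hat k$ it is trapped in a false well with positive probability.
\end{itemize}
The integer $\hat k$ plays the part of Hajek's critical depth \cite{Haj88}, with polynomial instead of logarithmic cooling.

The results have limits. The constant $\kappa_0$ comes from a compactness argument and is not explicit, and $N_0$ depends on $U$ and $\kappa$. We therefore make no claim about computational cost. For non-regular potentials we have in general only sufficient conditions on $\theta$. Finally, the proofs rely on the order of the real line. In higher dimensions a ring can catch on a hill of the potential, and we do not know whether it still finds the global minimum.

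\end{document}
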